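# Posterior covariance information criterion for general models: necessary and sufficient conditions for asymptotic unbiasedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the posterior covariance removes the bias of the empirical error. Under a moment condition, the posterior covariance information criterion is asymptotically unbiased for every loss if the score functions have metric entropy $o(n)$ and their differences satisfy a Lindeberg condition and a non-lattice condition. Smoothness, convexity, finite dimension and uniqueness of the optimal distribution are not needed. Conversely, unbiasedness for all losses, learning rates and admissible priors forces the first two conditions, and for a fixed model it forces all three. The proof replaces the cumulant expansion by an invariance property of the law of the posterior distribution. We give applications to the widely applicable information criterion, to high-dimensional non-convex models, and to scoring rules.

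## 1 Introduction

A Bayesian analysis usually produces one set of posterior draws, and it is desirable to assess predictive performance from these draws alone. Information criteria do so by adding a penalty to the empirical error.

Watanabe (2010a, 2018) showed that the posterior variance of the log-likelihood is the correct penalty even in singular models. This result underlies the widely applicable information criterion (WAIC). It concerns analytic models of fixed dimension with relatively finite variance, a condition that makes the optimal distribution unique. Okuno and Yano (2023) treated overparameterised linear regression by explicit calculation. Iba and Yano (2022) replaced the variance by the covariance between an arbitrary loss and the training score, and obtained the posterior covariance information criterion (PCIC). They proved its unbiasedness assuming that a third posterior cumulant is negligible. More recently, Kariya (2026) computed the contribution of this cumulant in two singular Gaussian models.

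However, these results do not tell us in which models the penalty is correct. Watanabe (2010b) asked for a theory that includes non-renormalizable models. Nagayasu and Watanabe (2020) left open the behaviour of WAIC when the optimal distribution is not unique. Iba and Yano (2022) supported PCIC only numerically for non-differentiable losses and in high dimensions, and left scoring rules open. Meanwhile, Giordano and Broderick (2023) argued that a related use of posterior covariance is inconsistent in high dimensions.

In this study, we characterise the range of validity of the penalty.

- First, we prove unbiasedness for every loss under a moment condition and three conditions on the score functions (Theorem 2.2). The model may be infinite-dimensional and may grow with $n$.
- Second, we prove a converse (Theorem 2.3). In a fixed model, PCIC can fail for exactly three reasons: the model is too large, nearby scores differ by rare jumps, or score differences lie on a lattice.
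- Third, for Lipschitz scores of Gaussian data in any dimension, only the first reason remains, and the exact threshold is metric entropy $o(n)$ (Corollary 3.2).

Why should a linear approximation be unbiased when the third cumulant is not small? We show that the *law* of the posterior distribution is nearly invariant when the weight of one observation changes, although the posterior distribution itself may move a long way. The argument uses several existing ideas. One is the individual-sample information bound of Bu et al. (2020); see Aminian et al. (2021) for information identities for Gibbs posteriors. Another is the invariance of limiting Gibbs measures in spin glass theory (Aizenman and Contucci, 1998; Panchenko, 2013). The role of lattices is the same as in the theorem of Choquet and Deny (1960).

Section 2 presents the results, Section 3 gives applications, and Section 4 discusses their scope. The appendices contain the conditions and the remaining proofs.

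## 2 Main results

Let $X_1,X_2,\dots$ be independent with law $P$, and let $X$ denote a generic observation. A *model* consists of $P$, a measurable space $\Theta$ and a jointly measurable score $s(x,\theta)$. For a prior probability $\pi$, the generalised posterior given $X^n=(X_1,\dots,X_n)$ is proportional to $\exp\{\sum_i s(X_i,\theta)\}\pi(d\theta)$. The model, the prior and the loss may all depend on $n$. Limits may be taken along any infinite set of sample sizes.

### 2.1 Predictive evaluation

Fix $K\ge1$. A *$K$-draw loss* is a measurable function $\nu(x,\boldsymbol\theta)$ of $\boldsymbol\theta=(\theta_1,\dots,\theta_K)$. Posterior moments refer to independent draws. Define
$$\mathcal G_n=\mathbb E_{X_{n+1}}\mathbb E_{\rm pos}[\nu(X_{n+1},\boldsymbol\theta)\mid X^n],$$
$$\mathrm{PCIC}=\frac1n\sum_{i=1}^n\Big\{\mathbb E_{\rm pos}[\nu(X_i,\boldsymbol\theta)\mid X^n]-\mathrm{Cov}_{\rm pos}\Big[\nu(X_i,\boldsymbol\theta),\sum_{l=1}^K s(X_i,\theta_l)\,\Big|\,X^n\Big]\Big\}.$$
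For $K=1$ these are the Gibbs generalisation error and the criterion $\mathrm{PCIC}_{\rm G}$ of Iba and Yano (2022). The case $K=2$ includes the Brier score of the Bayesian predictive distribution and the squared error of a posterior mean prediction.

We study the bias
$$b_n=\mathbb E[\mathrm{PCIC}]-\mathbb E[\mathcal G_{n-1}].$$
Here $\mathcal G_{n-1}$ uses the same model, prior and loss, so its expectation equals that of exact leave-one-out cross validation. With $X^{-1}=(X_2,\dots,X_n)$, put
$$U_n=\mathbb E\,\mathbb V_{\rm pos}[\nu(X_1,\boldsymbol\theta)\mid X^{-1}],\qquad V_n=\mathbb E\,\mathbb V_{\rm pos}[s(X_1,\theta)\mid X^{-1}].$$
We always assume that $\mathbb E\,\mathbb E_{\rm pos}[\nu(X_1,\boldsymbol\theta)^2\mid X^{-1}]<\infty$.

The natural scale of the penalty is $\sqrt{U_nV_n}$, and $nV_n$ plays the role of an effective number of parameters. We say that PCIC is *asymptotically unbiased* if $b_n=o(\sqrt{U_nV_n})$. When $U_n$ and $V_n$ are of order $1/n$, this is the usual requirement $b_n=o(1/n)$.

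### 2.2 Invariance interpretation

Let $\mu$ be the posterior given $X^{-1}$. Let $\mathbb E_w$ denote expectation over the data and over independent draws $\theta_1,\theta_2,\dots$ from the distribution proportional to $e^{ws(X_1,\theta)}\mu(d\theta)$. Put $F(w)=\mathbb E_w[\nu(X_1,\boldsymbol\theta)]$. The local sensitivity formula (Millar and Stewart, 2007) expresses $F'$ as an expected covariance:
$$F'(w)=\frac12\sum_{l=1}^K\mathbb E_w\big[(\nu-\nu^{(l)})\{s(X_1,\theta_l)-s(X_1,\theta_{K+1})\}\big],\tag{1}$$
where $\nu^{(l)}$ is $\nu$ with $\theta_l$ replaced by $\theta_{K+1}$. The moment bound (B.1) justifies the differentiation. Exchangeability gives
$$b_n=F(1)-F'(1)-F(0)=\int_0^1\{F'(w)-F'(1)\}\,dw.\tag{2}$$

Consider two parameter values with equal expected scores. Let $Y$ be their score difference at $X_1$, let $T$ be their log odds under $\mu$, and let $\sigma$ be the logistic function. At weight $w$, the posterior variance of the score is $Y^2\sigma'(T+wY)$ and its third cumulant is $Y^3\sigma''(T+wY)$. These have the same order, so the cumulant expansion is of no use. Nevertheless, if $Y$ is non-lattice, the law of $T$ is locally almost uniform, and the shift by $wY$ disappears on averaging. The next lemma extends this cancellation to general models.

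**Lemma 2.1.** *Assume Conditions C1–C4, P1 and P2 in Appendix A. Fix $L\ge2$ and put $\Delta=s(X_1,\theta_1)-s(X_1,\theta_2)$. For each $w\in\mathbb R$ there is a sequence $\varepsilon_n(w)\to0$ such that every square-integrable $\varphi=\varphi(X_1,\theta_1,\dots,\theta_L)$ satisfies*
$$|\mathbb E_w[\varphi\Delta]-\mathbb E_0[\varphi\Delta]|\le\varepsilon_n(w)\min\Big\{(V_n\mathbb E_0\varphi^2)^{1/2},\ \mathbb E_0|\varphi\Delta|+V_n\|\varphi\|_\infty\Big\}.$$
*For large $n$, $\varepsilon_n(w)$ is bounded uniformly over $n$ and over bounded sets of $w$.*

Appendix B proves this lemma.

### 2.3 Theoretical results

Condition C1 requires exponential moments of the scores. Condition C2 requires their $L^2(P)$ metric entropy to be $o(n)$. Conditions C3 and C4 are the Lindeberg and non-lattice conditions on score differences.

We call the priors *admissible* if they satisfy P1 and P2. These say that neither the prior mass of nearly optimal parameters nor $V_n$ is exponentially small.

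**Theorem 2.2.** *Assume C1–C4. For all admissible priors, every $K$ and every sequence of $K$-draw losses,*
$$\mathbb E[\mathrm{PCIC}]=\mathbb E[\mathcal G_{n-1}]+o\big(\sqrt{U_nV_n}\big).\tag{3}$$
*For $\nu=-s$, the expected penalty $-F'(1)$ and the generalisation gap $F(0)-F(1)$ both equal $(1+o(1))V_n$.*

*Proof.* After relabelling the draws, apply Lemma 2.1 to each term of (1) with $\varphi=\nu-\nu^{(l)}$. Since $\mathbb E_0\varphi^2\le4U_n$, we get
$$|F'(w)-F'(0)|\le K\varepsilon_n(w)\sqrt{U_nV_n}.$$
Dominated convergence in (2) gives (3). For $\nu=-s$ we have $U_n=V_n=-F'(0)$. ∎

We say that PCIC is *universally unbiased* for a model if (3) holds along every subsequence for the score $\beta s$, for all $\beta>0$, all admissible priors, all $K$ and all $K$-draw losses. Conditions C1–C4 are unchanged when $s$ is replaced by $\beta s$, so they imply universal unbiasedness.

**Theorem 2.3.** *Assume C1.*

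1. *If PCIC is universally unbiased, then C2 and C3 hold. Hence, under C4, universal unbiasedness is equivalent to C2 and C3.*
2. *If the model does not depend on $n$, universal unbiasedness is equivalent to C2, C3 and C4.*

The necessity of C2 rests on an obstruction that applies to each individual sequence of priors.

**Proposition 2.4.** *Assume only C1. If $V_n$ does not tend to zero, then for some $K$ there are $K$-draw losses bounded by one for which $b_n$ does not tend to zero.*

Both statements are proved in Appendix C.

## 3 Applications

### 3.1 Application to WAIC without a unique optimum

For $s=\beta\log p(x\mid\theta)$, recall that
$$\mathrm{WAIC}=-\frac1n\sum_i\log\mathbb E_{\rm pos}[p(X_i\mid\theta)\mid X^n]+\frac\beta n\sum_i\mathbb V_{\rm pos}[\log p(X_i\mid\theta)\mid X^n].$$

**Corollary 3.1.** *Under the conditions of Theorem 2.2,*
$$\mathbb E[\mathrm{WAIC}]=-\mathbb E\log\mathbb E_{\rm pos}[p(X_1\mid\theta)\mid X^{-1}]+o(V_n).$$

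*Proof.* Put $\psi(w)=\mathbb E\log\int e^{ws(X_1,\theta)}\mu(d\theta)$. The difference of the two expectations is
$$\int_0^1\!\!\int_0^{1/\beta}\{\psi''(1)-\psi''(t+u)\}\,du\,dt.$$
Since $\psi''(w)=\mathbb E_w[\Delta^2]/2$, Lemma 2.1 with $\varphi=\Delta$ applies. ∎

For example, fix compact metric sample and parameter spaces, with the sample space connected and $P$ of full support. Then *every continuous score* satisfies C1–C4.

Indeed, the scores and their differences form compact sets in the supremum norm, which gives C1 and C2. A difference that vanishes in $L^2(P)$ vanishes identically. By compactness, a small $L^2$ norm therefore implies a small supremum norm, which gives C3. Every limit law in C4 is the law of a continuous function on a connected space, so its support is an interval.

Thus WAIC is asymptotically unbiased in all these models, whatever the set of optimal distributions.

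### 3.2 Application to high-dimensional models

**Corollary 3.2.** *Let $X$ be a standard Gaussian vector whose dimension may depend on $n$. Suppose that every $s(\cdot,\theta)$ is $B$-Lipschitz and $|\mathbb Es(X,\theta)|\le B$, with $B$ fixed. Then PCIC is universally unbiased if and only if the entropy condition C2 holds.*

*Proof.* We verify C1, C3 and C4. Gaussian concentration gives C1. Let $\bar\Phi$ be the standard normal tail, and let $\Delta$ be a score difference with $L^2$ norm $d$. The Gaussian isoperimetric inequality (Ledoux and Talagrand, 1991, Section 1.1) gives, for $r\ge0$,
$$P(\Delta>a)\le\bar\Phi(t)\quad\Longrightarrow\quad P(\Delta>a+2Br)\le\bar\Phi(t+r).$$
Hence the support of a limit law has no gap, which gives C4.

Next take $a=\eta/2$ and $\bar\Phi(t)=4d^2/\eta^2$, so that $t\to\infty$ as $d\to0$. Then $P(\Delta>\eta/2+2Br)\le4\eta^{-2}d^2e^{-tr}$. Integrating this bound for $\Delta$ and $-\Delta$ gives C3. ∎

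Consider regression with Gaussian covariates and noise, a Lipschitz true function, and a Huber, quantile or Student score. ReLU networks of bounded depth, with bounded spectral norms and bias vectors and $p$ parameters, have entropy $O(p\log(p/\delta))$ at scale $\delta$. So $p\log p=o(n)$ suffices, however multimodal the posterior is.

If, in the setting of Corollary 3.2, the $L^2$ distance between scores is comparable to the Euclidean distance on the unit ball of $\mathbb R^p$, the exact condition is $p=o(n)$.

### 3.3 Application to non-differentiable losses and scoring rules

Theorem 2.2 needs no continuity of $\nu$. For a bounded one-draw loss, such as the misclassification loss, the second bound in Lemma 2.1 also gives
$$b_n=o\Big(\mathbb E_0\big|\{\nu(X_1,\theta_1)-\nu(X_1,\theta_2)\}\Delta\big|+\|\nu\|_\infty V_n\Big).$$

Plug-in errors and scoring rules for the predictive distribution have the form $\Psi(x,\mathbb E_{\rm pos}[f(x,\theta)])$. Suppose that $f$ takes values in a bounded convex subset of a separable Hilbert space, and that $\Psi(x,\cdot)$ is bounded with a bounded Lipschitz gradient. All bounds are uniform in $x$ and $n$. Write $\bar f_i=\mathbb E_{\rm pos}[f(X_i,\theta)\mid X^n]$, and let $U_n=\mathbb E_0\|f(X_1,\theta_1)-f(X_1,\theta_2)\|^2/2$.

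**Corollary 3.3.** *Under the conditions of Theorem 2.2, the criterion*
$$\frac1n\sum_{i=1}^n\Big\{\Psi(X_i,\bar f_i)-\nabla\Psi(X_i,\bar f_i)\cdot\mathrm{Cov}_{\rm pos}[f(X_i,\theta),s(X_i,\theta)\mid X^n]\Big\}$$
*has expectation $\mathbb E\Psi(X_1,\mathbb E_{\rm pos}[f(X_1,\theta)\mid X^{-1}])+o(\sqrt{U_nV_n})$.*

*Proof.* Identity (2) holds with
$$F'(w)=\tfrac12\mathbb E_w\big[\nabla\Psi(X_1,\bar f)\cdot\{f(X_1,\theta_1)-f(X_1,\theta_2)\}\Delta\big],$$
where $\bar f$ is the weighted posterior mean. Replace $\bar f$ by the average of $f(X_1,\theta_l)$ over $3\le l\le L$. The error is at most
$$CL^{-1/2}\,\mathbb E_w\big[\|f(X_1,\theta_1)-f(X_1,\theta_2)\|\,|\Delta|\big]=O\big(L^{-1/2}\sqrt{U_nV_n}\big),$$
by Lemma 2.1 with two draws. Apply the lemma to the modified expression, and let first $n$ and then $L$ tend to infinity. ∎

## 4 Discussions

**The target.** The theorems concern $\mathcal G_{n-1}$. For $K=1$, put $\bar\nu(\theta)=\mathbb E\nu(X,\theta)$ and $S(\theta)=\mathbb Es(X,\theta)$. The proof of Theorem 2.2, applied to $\bar\nu$, gives
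$$\mathbb E[\mathcal G_n]-\mathbb E[\mathcal G_{n-1}]=\mathbb E\,\mathrm{Cov}_{\rm pos}[\bar\nu,S\mid X^{-1}]+o\big(\sqrt{U_nV_n}\big).$$
So $\mathcal G_n$ may replace $\mathcal G_{n-1}$ whenever $\mathbb E\,\mathbb V_{\rm pos}[S\mid X^{-1}]=o(V_n)$.

**The converse.** Theorem 2.3 concerns all priors and losses together. A particular prior or loss may behave well outside its range. The necessity of C2 uses losses of several draws, while that of C3 and C4 uses one draw. We do not claim that C4 is necessary for models that change with $n$.

**What is not covered.** The results concern expectations and give no rate of convergence. Condition C1 excludes heavy-tailed scores. It also excludes the regime of the Poisson experiments of Iba and Yano (2022), in which $n$ is fixed and each score grows with the dimension.

## 5 Conclusion

Under exponential moments, the validity of the posterior covariance penalty is governed by the entropy of the model and by two properties of its score differences. For a fixed model these conditions are exact. In high dimensions, entropy $o(n)$ is the threshold. The penalty is correct on average even when the cumulant expansion fails, because the law of the posterior is nearly invariant under reweighting.

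## A Conditions for the theorems

For a pair $(\theta,\theta')$, write $\Delta=s(X,\theta)-s(X,\theta')$ and $d=d(\theta,\theta')=(\mathbb E\Delta^2)^{1/2}$. Let $S(\theta)=\mathbb Es(X,\theta)$, and let $S^*$ be its essential supremum under $\pi$. The conditions on the model are the following.

- **(C1)** For every $\lambda>0$, $\sup_n\sup_\theta\mathbb Ee^{\lambda|s(X,\theta)|}<\infty$.
- **(C2)** For every $\delta>0$, $\Theta$ is covered by $e^{o(n)}$ balls of $d$-radius $\delta$.
- **(C3)** For all $\lambda,\eta>0$ and every sequence of pairs with $d\to0$ and $\log d=o(n)$, we have $\mathbb E[e^{\lambda|\Delta|};|\Delta|>\eta]=o(d^2)$.
- **(C4)** If the law of $\Delta$ converges weakly, along a sequence of pairs, to a law with mean zero, then the limit is $\delta_0$ or is non-lattice. A law is non-lattice if it is not concentrated on any set $a+h\mathbb Z$.

The conditions on the priors are the following.

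- **(P1)** For every $\varepsilon>0$, $\log\pi\{S\ge S^*-\varepsilon\}=o(n)$.
- **(P2)** $\log V_n=o(n)$.

**Remark A.1 (Discussion on the conditions).** An integrable function of $x$ alone may be subtracted from $s$ before checking C1. For bounded scores, C3 reads $P(|\Delta|>\eta)=o(d^2)$. By Hölder's inequality, C3 follows from C1 if $\|\Delta\|_q\le Cd$ for some $q>2$.

For given priors, the proof uses C4 only for pairs along which $S-S^*\to0$. It is therefore unnecessary when $d\to0$ along all such pairs, even for discrete data.

Condition P1 always holds for a fixed model and prior. Condition P2 only excludes cases in which the gap and the penalty are both exponentially small relative to $U_n^{1/2}$. Indeed, (1), (B.1) and two uses of the Cauchy–Schwarz inequality give, under C1 alone,
$$|F'(w)|\le CU_n^{1/2}V_n^{1/4}\qquad(0\le w\le1).\tag{A.1}$$

## B Proof for Lemma 2.1

We may assume $L\ge4$. Let $Y_1=X_1,Y_2,Y_3,\dots$ be independent with law $P$. Under $\mathbb E_0$ they are independent of $X^{-1}$ and of the draws $\theta_l\sim\mu$. Put
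$$y(\theta)=(s(Y_j,\theta))_{j\ge1},\qquad y_l=y(\theta_l),\qquad d_{ll'}=d(\theta_l,\theta_{l'}).$$
Superscripts denote coordinates, and $e_j$ denotes the $j$th unit vector. The $d_{ll'}$ are uniformly bounded, and $\mathbb E_0d_{12}^2=2V_n$.

Let $m$ be the image of $\mu$ under $y(\cdot)$. For finitely supported $a\in\mathbb R^{\mathbb N}$ define
$$A_m(a)=\log\int e^{a\cdot y}m(dy),\qquad T_am=e^{a\cdot y-A_m(a)}m,\qquad W_a=\prod_{l\le L}e^{a\cdot y_l-A_m(a)}.$$
Thus $W_a$ is the density of the first $L$ draws when the $Y_j$ are added to the sample with weights $a^j$. Jensen's inequality gives $e^{r|A_m(a)|}\le\int e^{r|a\cdot y|}dm$ for $r\ge1$. Hence C1 gives
$$\mathbb E_0[W_a^r\mid X^{-1},\theta_1,\theta_2,\dots]\le C_{a,r}\qquad(r\in\mathbb R).\tag{B.1}$$

We also have, for all $\lambda,\eta>0$,
$$\mathbb E_0[e^{\lambda|\Delta|};|\Delta|>\eta]=O(V_n),\qquad\lim_{\delta\to0}\limsup_n\frac{\mathbb E_0[e^{\lambda|\Delta|};|\Delta|>\eta,\ d_{12}\le\delta]}{V_n}=0.\tag{B.2}$$
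To see this, note that for a fixed pair the expectation is at most $Cd$, by C1. This handles pairs with $d<V_n/n$ or $d>\delta$. Conditions C3 and P2 handle the other pairs.

**Step 1. Reduction.** Put $R=\mathbb E_0[W_{we_1}\mid X_1,\theta_1,\dots,\theta_L]$, so that $\mathbb E_w[\varphi\Delta]=\mathbb E_0[\varphi\Delta R]$. We show that it suffices to prove
$$\mathbb E_0\big[d_{12}^2|R-1|\big]=o(V_n).\tag{B.3}$$

Let $M=\max_{l,l'\le2L}|y_l^1-y_{l'}^1|$ and $\lambda=L(|w|+1)$. By Jensen's inequality, both $W_{we_1}$ and its reciprocal are at most the average of $e^{\lambda M}$ over $\theta_{L+1},\dots,\theta_{2L}$. Fix $\eta>0$ and put $Z=(|R-1|-\eta)_+$. Convexity and (B.2) give, for $r\ge1$,
$$\mathbb E_0Z^r\le\mathbb E_0(e^{\lambda M}-1-\eta)_+^r=O(V_n).$$
For $r=1,2$ and $\xi,\delta>0$, Hölder's inequality gives
$$\mathbb E_0[|\Delta Z|^r;d_{12}\le\delta]\le\xi^r\mathbb E_0Z^r+\mathbb E_0[|\Delta|^{2r};|\Delta|>\xi,d_{12}\le\delta]^{1/2}\,\mathbb E_0[Z^{2r}]^{1/2},$$
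$$\mathbb E_0[|\Delta Z|^r;d_{12}>\delta]\le\mathbb E_0[Z;d_{12}>\delta]^{1/2}\,\mathbb E_0[|\Delta|^{4r};d_{12}>\delta]^{1/4}\,\mathbb E_0[Z^{4r-2}]^{1/4}.$$

By (B.2), the first bound is an arbitrarily small multiple of $V_n$ if $\xi$ and then $\delta$ are small. In the second, the middle expectation is at most $CV_n/\delta^2$, so (B.3) makes the bound $o(V_n)$. Thus $\mathbb E_0|\Delta Z|^r=o(V_n)$. Both estimates of the lemma follow from
$$|\mathbb E_0[\varphi\Delta(R-1)]|\le\eta\,\mathbb E_0|\varphi\Delta|+\mathbb E_0|\varphi\Delta Z|,$$
since $\eta$ is arbitrary. Taking $\eta=\xi=1$ and $\delta=\infty$ gives the uniform bound on $\varepsilon_n(w)$.

**Step 2. The draws carry little information.** Let $N\in\{n-1,n\}$. Take $N$ observations and a fixed number $L'\ge2$ of draws from their posterior. Reweight the joint law by $d_{12}^2$, normalise, and call the result $\mathbb Q^{(N)}$. By (B.1) for two draws with $r=\pm1$, the normalising constant is of exact order $V_n$. We claim that under $\mathbb Q^{(N)}$:

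- (i) the joint law of one observation and all the draws is within $o(1)$, in total variation, of the product of $P$ and the law of the draws;
- (ii) $S(\theta_l)-S^*\to0$ in probability.

Partition $\Theta$ into $J=e^{o(n)}$ measurable cells of diameter at most $\delta$, and discard the $\pi$-null cells. Let $\bar\pi$ be the equal mixture of the conditional priors on the cells. Let $g(x,\theta)$ be $s(x,\theta)$ minus its prior average over the cell of $\theta$. Restricting the marginal likelihood to that cell and using Jensen's inequality, we find that the posterior has $\bar\pi$-density at most $J\exp\{\sum_ig(X_i,\theta)\}$.

Since $\|g(\cdot,\theta)\|_2\le\delta$, C1 gives $\mathbb Ee^{2L'g(X,\theta)}\le1+C\delta$. By Hölder's inequality and P2, the density $q$ of $\mathbb Q^{(N)}$ with respect to $P^N\otimes\bar\pi^{L'}$ satisfies
$$\log\int q^2\,d(P^N\otimes\bar\pi^{L'})\le C\delta n+o(n).\tag{B.4}$$
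The left side bounds the Kullback–Leibler divergence from $P^N\otimes\bar\pi^{L'}$. By the chain rule and exchangeability, that divergence is at least $N$ times the divergence between the two laws in (i). Since $\delta$ is arbitrary, Pinsker's inequality proves (i).

For (ii), put $H(\theta)=N^{-1}\sum_is(X_i,\theta)$. Under the product measure, the event $H(\theta_l)>S(\theta_l)+\varepsilon$ has probability at most $e^{-cN}$, with $c>0$ independent of $\delta$. By (B.4) with small $\delta$ and the Cauchy–Schwarz inequality, its $\mathbb Q^{(N)}$-probability tends to zero.

Next, restrict the prior to $\{S\ge S^*-\varepsilon\}$. Then P1, Jensen's inequality and Chernoff's bound give $\int e^{NH}d\pi\ge e^{N(S^*-3\varepsilon)}$ outside an event of exponentially small probability. When this inequality holds, $\{H<S^*-4\varepsilon\}$ has posterior mass at most $e^{-N\varepsilon}$. Reweighting multiplies probabilities by at most $e^{o(n)}$. Hence $\mathbb Q^{(N)}\{S(\theta_l)<S^*-5\varepsilon\}\to0$, which proves (ii).

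**Step 3. A limit law invariant under integer weights.** Let $\kappa$ be the law of $s(X,\theta_1)-s(X,\theta_2)$ for the given pair $(\theta_1,\theta_2)$. Put
$$\chi=\operatorname{sign}(R-1),\qquad\zeta=(y_1,\dots,y_L,\kappa,d_{12},d_{34},\chi),\qquad z=y_1-y_2.$$
Let $Q_n$ be the law of $(m,\zeta)$ under $\mathbb E_0$ reweighted by $d_{12}^2/(2V_n)$.

For $m$ we use the Polish topology of weak convergence together with convergence of all the integrals $\int e^{r|y^j|}dm$, $r,j\in\mathbb N$. A set on which each of these integrals is bounded is relatively compact. Moreover, $A_m(a)$ and $T_am$ are continuous in $m$. The $Y_j$ remain independent of $\mu$ and the draws after reweighting, so C1 makes $(Q_n)$ tight.

Let $Q$ be any subsequential limit. By (B.1), $W_a$ is uniformly integrable. Therefore (B.3) follows once we show that
$$\int\chi\,(W_{we_1}-1)\,dQ=0.\tag{B.5}$$

The limit has the following properties.

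- (a) Given $(m,y_1,y_2,d_{12})$, the vectors $y_3,\dots,y_L$ are independent with law $m$.
- (b) Under the measure $d_{34}^2Q$, the triples $(y_1,y_2,d_{12})$ and $(y_3,y_4,d_{34})$ are exchangeable jointly with $m$. Also, $y_3=y_4$ almost surely under $Q$ on $\{d_{34}=0\}$.
- (c) Given $\kappa$, the coordinates of $z$ are independent with law $\kappa$. On $\{d_{12}>0\}$, $\kappa$ is non-lattice.
- (d) Almost surely, $J^{-1}\sum_{j\le J}(y_l^j-y_{l'}^j)\to0$ as $J\to\infty$ through the squares.
- (e) For each $i$, the function $\{\cosh(z^i-z^1)-1\}\,d_{12}^{-2}1\{d_{12}>0\}$ is $Q$-integrable.

The independence and exchangeability statements hold under $Q_n$ and pass to the limit on continuous test functions. The last part of (b) follows from the bound $\int(y_3^j-y_4^j)^2(d_{34}^2+\varepsilon)^{-1}dQ_n\le1$ on letting $n\to\infty$ and then $\varepsilon\to0$. Property (e) follows in the same way from $\mathbb E_0[\cosh2\Delta-1]=O(V_n)$, a consequence of (B.2).

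In (c), $\kappa$ is almost surely a limit of laws of score differences, by the portmanteau theorem. Its second moment is $d_{12}^2$, and its mean is zero by (ii), so C4 applies. In (d), the average has second moment at most $C/J$ under $Q$, by (ii), and the Borel–Cantelli lemma applies.

Define $Q^a$ by $\int G\,dQ^a=\int W_a\,G(T_am,\zeta)\,dQ$, and define $Q_n^a$ likewise. Then $(Q^a)^{a'}=Q^{a+a'}$, and $Q_n^a\to Q^a$ along the subsequence. Take
$$G=G_0(\zeta)\prod_{r\le r_0}\int G_r\,dm$$
with bounded continuous factors. Such functions determine finite measures.

Up to a bounded factor independent of $i$, the integral $\int G\,dQ_n^{e_i}$ is the expectation of $G_0(\zeta)\prod_rG_r(y_{L+r})$ under $\mathbb Q^{(n)}$ with sample $(Y_i,X_2,\dots,X_n)$, the other $Y_j$ being independent. This is a bounded function of the $Y_j$ and the draws. By (i), its expectation is the same for all $i$, up to $o(1)$. Hence $Q^{e_i}=Q^{e_j}$, and therefore
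$$Q^k=Q\qquad(k\in\Gamma),\tag{B.6}$$
where $\Gamma$ is the group of finitely supported integer sequences with sum zero.

**Step 4. The limiting posterior lies on a line.** Fix $i,j\ge2$ and put $u(y)=(y^i-y^1,y^j-y^1)$. We claim that the image of $m$ under $u$ is almost surely supported on a line. In this step we identify $t\in\mathbb R^2$ with $t_1(e_i-e_1)+t_2(e_j-e_1)$, so that $\mathbb Z^2$ maps into $\Gamma$.

For a rational point $v\in\mathbb R^2$, let $\mathcal R$ be the set of $m$ such that $v$ is interior to the convex hull of the support of this image. It suffices to show that $Q(m\in\mathcal R)=0$. The set $\mathcal R$ is invariant under all $T_a$.

For $m\in\mathcal R$, the function $A_m(t)-t\cdot v$ is strictly convex and coercive. Its minimiser satisfies $t(T_km)=t(m)-k$. So the images of $D=\{m\in\mathcal R:t(m)\in[0,1)^2\}$ under $T_k$, $k\in\mathbb Z^2$, partition $\mathcal R$. If $G$ is the function in (e), then (B.6) gives
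$$\int_{m\in D}G\sum_{k\in\mathbb Z^2}W_k\,dQ=\int_{m\in\mathcal R}G\,dQ<\infty.$$

Integrate out $y_3,\dots,y_L$ by (a), and then multiply the integrand by the bounded factor $d_{34}^2$. Exchange the two pairs by (b), and integrate over $y_3,y_4$ by (a). We obtain
$$\int_{m\in D}\sum_{k\in\mathbb Z^2}\iint\big[\cosh\{u_1(y)-u_1(y')\}-1\big]\,T_km(dy)\,T_km(dy')\,dQ<\infty.$$
The inner double integral equals $e^{\gamma_k}-1\ge\gamma_k$, where
$$\gamma_k=A_m(k_1+1,k_2)-2A_m(k_1,k_2)+A_m(k_1-1,k_2)\ge0.$$
The sum of $\gamma_k$ over $k_1$ telescopes to $\operatorname{ess\,sup}_mu_1-\operatorname{ess\,inf}_mu_1$. This number is positive and does not depend on $k_2$, so the sum over $k$ is infinite. Hence $Q(m\in D)=0$, and (B.6) gives $Q(m\in\mathcal R)=0$. The claim follows.

Let $\Omega$ be the event that $m$ is not a point mass. Under $d_{34}^2Q$ we have $d_{34}>0$ and $y_3,y_4\in\operatorname{supp}m$ almost everywhere. By (b), we then have $d_{12}>0$ and $y_1,y_2\in\operatorname{supp}m$ almost surely on $\{y_3\ne y_4\}$. By (a), the event $\{y_3\ne y_4\}$ has positive conditional probability on $\Omega$. So these properties hold almost surely on $\Omega$.

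By (c), $z$ is not a constant sequence on $\Omega$. Choose $i$ with $z^i\ne z^1$ and apply the claim for every $j$. Each $y\in\operatorname{supp}m$ then equals $y_2+c(y)z$ plus a constant sequence, where $c$ is an affine function of $y^i-y^1$. By (a) and (d), the constant sequence vanishes $m$-almost everywhere. Thus, almost surely on $\Omega$,
$$y=y_2+c(y)z\quad\text{for $m$-almost every $y$, and for }y=y_1,\dots,y_L.\tag{B.7}$$

**Step 5. From integer weights to real weights.** Outside $\Omega$, we have $T_am=m$ and $W_a=\exp\{a\cdot(y_1+y_2-2y_3)\}$. By (B.6), $W_k=1$ almost surely there for all $k\in\Gamma$. So $y_1+y_2-2y_3$ is a constant sequence, which is zero by (d). Hence $W_{we_1}=1$ outside $\Omega$.

On $\Omega$, (B.7) gives $W_a=\omega(a\cdot z)$ with the continuous function
$$\omega(\tau)=\exp\Big\{\tau\sum_{l\le L}c(y_l)-L\log\int e^{\tau c}dm\Big\}.$$
The group $\{k\cdot z:k\in\Gamma\}$ is dense in $\mathbb R$. Otherwise all $z^j$ would lie in some $z^1+h\mathbb Z$, and since they are dense in $\operatorname{supp}\kappa$, this would contradict (c).

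Enumerate $\Gamma$. Let $k_r(z)$ be the first $k$ for which $k\cdot z$ lies in the closed interval between $0$ and $wz^1$ and within $1/r$ of $wz^1$. Apply (B.6) to $\chi1_\Omega1\{k_r(z)=k\}$ and sum over $k$:
$$\int_\Omega\chi\,\omega(k_r(z)\cdot z)\,dQ=\int_\Omega\chi\,dQ.$$
By Jensen's inequality,
$$\omega(k_r(z)\cdot z)\le1+\exp\Big\{w\sum_{l\le L}\Big(y_l^1-\int y^1dm\Big)\Big\},$$
and the right side is integrable by C1. Letting $r\to\infty$ gives $\int_\Omega\chi W_{we_1}dQ=\int_\Omega\chi\,dQ$. This proves (B.5) and the lemma. ∎

## C Proofs for Proposition 2.4 and Theorem 2.3

**Step 1. Proof of Proposition 2.4.** Suppose that $b_n\to0$ for all $K$ and all $K$-draw losses bounded by one. Write $s_l=s(X_1,\theta_l)$ and $h_n(t)=\mathbb E_t[\tanh s_1]$. Each $h_n$ is non-decreasing and bounded by one. By C1 and (B.1), its first two derivatives are locally bounded, uniformly in $n$. Let $h$ be any subsequential limit in $C^1_{\rm loc}$.

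Fix $w\in\mathbb R$ and take the loss
$$\nu=\sum_{l\le K}e^{ws_l}\tanh s_l\Big/\sum_{l\le K}e^{ws_l}.$$
Let $\alpha$ be the posterior mean of $\tanh s_1$ at weight $t+w$, and let $\alpha'$ be that of $s_1$ at weight $t$. Put
$$B_0=\frac1K\sum_le^{ws_l},\qquad B_1=\frac1{\sqrt K}\sum_le^{ws_l}(\tanh s_l-\alpha),\qquad B_2=\frac1{\sqrt K}\sum_l(s_l-\alpha').$$
Then $\nu-\alpha=K^{-1/2}B_1/B_0$ and $F'(t)=\mathbb E_t[B_1B_2/B_0]$.

Under $\mathbb E_t$, the summands of $B_1$ and $B_2$ are centred and independent given the data. So $B_1$ and $B_2$ have bounded fourth moments. Since $1/B_0\le K^{-1}\sum_le^{-ws_l}$, all moments of $1/B_0$ are bounded, and $1/B_0-1/\mathbb E_t[B_0\mid X^n]=O(K^{-1/2})$ in $L^2$. Therefore, uniformly in $n$ and for $t=0,1$,
$$F(t)=h_n(t+w)+O(K^{-1/2}),\qquad F'(t)=h_n'(t+w)+O(K^{-1/2}).$$
Let $n$ and then $K$ tend to infinity in (2). We obtain
$$h'(w+1)=\int_w^{w+1}h'(t)\,dt\qquad(w\in\mathbb R).$$

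The integrable function $h'$ is thus fixed by convolution with the uniform law on $[0,1]$. The characteristic function of that law has modulus less than one away from zero, so $h'=0$. Hence
$$2h_n'(0)=\mathbb E_0[(\tanh s_1-\tanh s_2)(s_1-s_2)]\to0.$$
By C1, this implies $V_n\to0$. ∎

For the remaining steps, suppose that PCIC is universally unbiased.

**Step 2. Necessity of C2.** Suppose that C2 fails. Along a subsequence, there are then exponentially many parameters at pairwise distance at least some fixed $\delta>0$. Since $S$ is bounded, for any small $\gamma>0$ we can select $M=\lfloor e^{\gamma n}\rfloor$ of them on which $S$ varies by at most $1/n$. Let $g_1,\dots,g_M$ be their centred scores.

Take independent copies $X_i'$ and independent random signs $\xi_i$, and put
$$t_{ki}=\tfrac12\{g_k(X_i)-g_k(X_i')\},\qquad r_k=\tfrac12\sum_i\{g_k(X_i)+g_k(X_i')\}.$$
The vectors $(\sum_ig_k(X_i))_k$ and $(r_k+\sum_i\xi_it_{ki})_k$ have the same law. Let $\bar t_{ki}$ be $t_{ki}$ clipped to $[-B,B]$. By C1, a large fixed $B$ gives $\mathbb E(\bar t_{ki}-\bar t_{li})^2\ge\delta^2/4$ for $k\ne l$ and large $n$.

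For small $\gamma$, the following two events have probability tending to one.

- All the vectors $\bar t_k$ are at Euclidean distance at least $\delta\sqrt{n/8}$ from each other, by Hoeffding's inequality and a union bound.
- At least $M/2$ indices satisfy $r_k\ge-n^{3/4}$, by Chebyshev's and Markov's inequalities.

We use two facts on Bernoulli processes (Talagrand, 2014, Section 5.3). Clipping the coordinates does not increase $\mathbb E_\xi\max_k\sum_i\xi_it_{ki}$. For $M'$ vectors in $[-B,B]^n$ at pairwise distance at least $a$, this expectation is at least $c_0\min\{a\sqrt{\log M'},a^2/B\}$, with $c_0>0$ universal.

On the two events, apply these facts to the indices with $r_k\ge-n^{3/4}$. Off them, bound the maximum below by the first sum, whose $L^1$ norm is $O(\sqrt n)$. This gives
$$\mathbb E\max_k\sum_ig_k(X_i)\ge cn\qquad\text{for some }c>0.$$

Now use the uniform prior on these parameters, which satisfies P1, and the score $\beta s$. The posterior mean of $\sum_ig_k(X_i)$ is at least its maximum minus $\beta^{-1}\log M+1$. So, for large fixed $\beta$, the loss $\nu=s-S$ has $F(0)=0$ and $F(1)\ge c/2$. By (A.1), $V_n$ is bounded away from zero, and P2 holds. Universal unbiasedness then gives $b_n\to0$ for all bounded losses, contradicting Proposition 2.4.

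**Step 3. Necessity of C3.** Suppose that C3 fails. After passing to a subsequence and exchanging the two parameters if necessary, we have pairs with $d\to0$, $\log d=o(n)$ and $\mathbb E[e^{\lambda\Delta};\Delta>\eta]\ge cd^2$.

Take $\beta=\lambda$, $Y=\lambda\Delta$ and $g(y)=1-e^y+ye^y$. For $y>\lambda\eta$ we have $g(y)^2\ge c'e^y$. Hence $\mathbb Eg(Y)^2\ge c''\mathbb EY^2$.

Let $T$ be a sum of $n-1$ independent copies of $Y$. By C1, $\log\mathbb Ee^{rT}=o(n)$ for $r=1,2$. Put the prior on $\{\theta,\theta'\}$ with odds
$$p=\frac{d^2\,\mathbb Ee^T}{n\,\mathbb Ee^{2T}},$$
and take the loss equal to $g(Y)$ at $\theta$ and to $0$ at $\theta'$. Then $F(w)=\mathbb E[g(Y)\sigma(\log p+T+wY)]$.

Both $|\sigma(t)-e^t|$ and $|\sigma'(t)-e^t|$ are at most $2e^{2t}$. With $\rho=p\,\mathbb Ee^T$, we therefore get, up to errors $O(\rho d^2/n)$,
$$b_n=-\rho\,\mathbb Eg(Y)^2,\qquad U_n=\rho\,\mathbb Eg(Y)^2,\qquad V_n=\rho\,\mathbb EY^2.$$
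Condition P1 holds because $\mathbb EY\to0$. Condition P2 holds because $\log(\rho d^2)=o(n)$. But $|b_n|/\sqrt{U_nV_n}$ is bounded away from zero, a contradiction.

**Step 4. Necessity of C4 for a fixed model.** Suppose that a non-degenerate lattice law with mean zero and maximal span $h$ is a weak limit of laws of score differences. First let $Y$ have exactly this law.

Take $\beta=1$, $\nu=-s$ and a two-point prior. Choose its log odds in $[0,h)$ so that the leave-one-out log odds $T$ satisfy $T+Y\in h\mathbb Z$. Then
$$b_n=\mathbb E\big[Y\{\sigma(T)-\sigma(T+Y)+Y\sigma'(T+Y)\}\big],\qquad U_n=V_n=\mathbb EY^2\,\mathbb E\sigma'(T).$$
By the lattice local limit theorem (Feller, 1971, Section XV.5), $\sqrt n\,\mathbb P(T=t)$ is uniformly bounded and tends to the same constant $c>0$ at every point of the lattice of $T$. Hence $V_n$ is of exact order $n^{-1/2}$, and
$$\sqrt n\,b_n\to c\,\mathbb E\Big[Y\sum_{t\in h\mathbb Z}\{\sigma(t-Y)-\sigma(t)+Y\sigma'(t)\}\Big].$$

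The sum $\sum_t\{\sigma(t)-\sigma(t-y)\}$ increases by one when $y$ increases by $h$. On the support of $Y$ it therefore equals $y/h$ plus a constant. Since $\mathbb EY=0$, the limit equals
$$c\,\mathbb EY^2\Big\{\sum_{t\in h\mathbb Z}\sigma'(t)-\frac1h\Big\}=\frac{2c\,\mathbb EY^2}h\sum_{j\ge1}\frac{2\pi^2j/h}{\sinh(2\pi^2j/h)}>0,$$
by Poisson summation.

For each fixed $n$ and fixed prior odds, C1 makes $b_n$ and $V_n$ weakly continuous in the law of $Y$. The model does not depend on $n$, so for each $n$ we can choose an actual pair that reproduces both quantities within $1/n$. The resulting priors have bounded log odds and are admissible, but $b_n/V_n$ has a positive limit. This contradiction completes the proof of Theorem 2.3. ∎
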